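\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\wB}{\widetilde{B}}

\begin{document}

\title{A Short Proof of the Beigi--Gohari Monotonicity Theorem for Wirings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties who share several no-signaling boxes can build a new box by wiring them together. For finite alphabets and no common randomness, Beigi and Gohari proved that a wiring cannot increase maximal correlation, and cannot shrink the hypercontractivity ribbon or the maximal correlation ribbon. This holds even when each party picks the order of the boxes and their inputs adaptively, with private randomness. We give a short, self-contained proof of all three statements in the same generality. We stop the two parties at separate times, and observe that their next outputs either come from one unused box or are conditionally independent. A single telescoping identity adds up the resulting inequalities and proves the statement for both ribbons. Maximal correlation is then read off from the diagonal of the maximal correlation ribbon.
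\end{abstract}

\section{Introduction}

A bipartite experiment can be described by a \emph{box}, that is, a conditional distribution $p(ab|xy)$. Alice supplies the input $x$ and reads the output $a$, while Bob supplies $y$ and reads $b$. The box is \emph{no-signaling}~\cite{PR} if its marginals have the form $p(a|x)$ and $p(b|y)$. All alphabets in this paper are finite.

With several boxes at hand, the parties can perform a \emph{wiring}. Each of them goes through the boxes one at a time, choosing the next box and its input from what he or she has seen so far, and finally announces an output. They may use private randomness, but they have no communication and, except in Section~\ref{sec:iso}, no common randomness. Allcock et al.~\cite{Allcock} pointed out that the boxes allowed by a physical theory must form a set closed under wirings. Beigi and Gohari~\cite{BG} produced a continuum of such sets by finding measures of correlation that wirings cannot improve. Our purpose is to give a simpler proof of their theorem.

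\subsection{Maximal correlation and the two ribbons}

The \emph{maximal correlation} $\rho(A,B)$ is the largest correlation coefficient between a real function of $A$ and a real function of $B$ (see~\cite{Wit}). It is taken to be $0$ if $A$ or $B$ is constant. The \emph{hypercontractivity ribbon} (HC~ribbon) $\fR(A,B)$ consists of the pairs $(\lambda_1,\lambda_2)\in[0,1]^2$ with
\[
\lambda_1 I(U;A)+\lambda_2 I(U;B)\le I(U;AB)\qquad\text{for all } p_{U|AB}.
\]
This is the working definition of~\cite{BG}. Nair~\cite{Nair} showed that it agrees with the original definition by norm inequalities~\cite{AG}, a fact we will not need. The \emph{maximal correlation ribbon} (MC~ribbon) $\fS(A,B)$ consists of the pairs in $[0,1]^2$ with
\[
\lambda_1\Var\big[\E[f|A]\big]+\lambda_2\Var\big[\E[f|B]\big]\le \Var[f]\qquad\text{for all real } f=f(A,B).
\]
A box $p$ gives one distribution $p(\cdot\,\cdot|xy)$ for each pair of inputs. We write $\rho(p)$ for the largest of their maximal correlations, and $\fR(p)$, $\fS(p)$ for the intersections of their ribbons.

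\begin{theorem}[{\cite[Theorems 3 and 8, Corollary 6]{BG}}]\label{thm:main}
Let $p'$ be obtained from bipartite no-signaling boxes $p_1,\dots,p_n$ with finite alphabets by a wiring without common randomness. Then
\[
\text{\rm(i)}\ \ \bigcap_{i=1}^n\fR(p_i)\subseteq\fR(p'),\qquad
\text{\rm(ii)}\ \ \bigcap_{i=1}^n\fS(p_i)\subseteq\fS(p'),\qquad
\text{\rm(iii)}\ \ \rho(p')\le\max_i\rho(p_i).
\]
\end{theorem}

\subsection{Idea of the proof}

If both parties use the boxes in the same order, one can argue by induction on time. The difficulty of the theorem is that in general there is no common time: Alice's first box may be Bob's last.

We therefore give each party a separate clock, and look at all $n^2$ pairs formed by Alice's $k$-th move and Bob's $l$-th move. Condition on the outputs that precede these two moves. If the moves use the same box, their outputs satisfy the ribbon inequality of that box. If not, their outputs are independent and satisfy the ribbon inequality at $(1,1)$. The inequality we want is exactly a weighted sum of these $n^2$ inequalities, and the weights are non-negative whenever there is something to prove.

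\subsection{Earlier work}

The proof of (i) in~\cite{BG} expands mutual informations box by box. It rests on four families of conditional independence relations, a reindexed chain rule, and a term-by-term estimate of a remainder involving three-way mutual informations (Appendices C--E there). Part (ii) is obtained by running that proof again for small perturbations while controlling third-order errors, or by repeating it with variances. Part (iii) comes from a limit at a corner of the MC~ribbon (Appendices G and H). Below, one lemma on conditional distributions and one identity give (i) and (ii) together, and no remainder estimate, perturbation or limit is needed. From~\cite{BG} we keep the route to $\rho$ through the MC~ribbon, the reduction to $\lambda_1+\lambda_2\ge1$, and the use of product formulas for interrupted wirings.

The description of both ribbons by $\Phi$-entropies is due to Beigi and Gohari~\cite{BG2}. That paper also determines the MC~ribbon from $\rho$, and Lemma~\ref{lem:diag} below is the diagonal case of this result. Wang and Gohari~\cite[Section V]{WG} have extended monotonicity under wirings to matrix $\Phi$-ribbons, so we claim no novelty for working with a general $\Phi$. Our step-by-step comparison is with~\cite{BG}; we have not examined the proof in~\cite[Appendix B]{WG}.

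Conditioning on two separate pasts occurs in Peyre's work on tensorization~\cite[Sections 3.3 and 3.4]{Peyre}. He bounds the maximal correlation of two sequences by the norm of a matrix of worst-case conditional correlations. This suits orders that are fixed in advance. With adaptive orders, any two moves may meet at a box, and worst-case entries lose too much; our weights are allowed to depend on the past. A one-clock martingale argument for hypercontractivity is given by Schramm and Tsirelson~\cite{ST}, and rectangular increments are a standard tool for two-parameter martingales~\cite{CW}. Our contribution is the weighted identity~\eqref{eq:identity} and its application to wirings.

\subsection{Structure of the paper}

Section~\ref{sec:ribbon} puts the two ribbons in a common form, and Section~\ref{sec:wiring} describes wirings. Parts (i) and (ii) of Theorem~\ref{thm:main} are proved in Section~\ref{sec:proof}, and part (iii) in Section~\ref{sec:rho}. Section~\ref{sec:iso} recalls the application to isotropic boxes. None of the proofs relies on a result from the papers cited above.

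\section{A common form for the two ribbons}\label{sec:ribbon}

Let $\Phi$ be a real convex function on a convex set $K\subseteq\mathbb R^d$. The \emph{$\Phi$-entropy} of a $K$-valued random variable $f$ is $H_\Phi(f):=\E[\Phi(f)]-\Phi(\E[f])$. By Jensen's inequality, for every random variable $Z$,
\begin{equation}\label{eq:jensen}
0\le H_\Phi(\E[f|Z])\le H_\Phi(f).
\end{equation}

\begin{definition}
The ribbon $\fR_\Phi(A,B)$ is the set of $(\lambda_1,\lambda_2)\in[0,1]^2$ such that every $K$-valued function $f$ of $(A,B)$ satisfies
\begin{equation}\label{eq:ribbon}
\lambda_1H_\Phi(\E[f|A])+\lambda_2H_\Phi(\E[f|B])\le H_\Phi(f).
\end{equation}
For a box $p$, we let $\fR_\Phi(p)$ be the intersection of these ribbons over all pairs of inputs. We call $\Phi$ \emph{admissible} if the ribbon of every independent pair contains $(1,1)$, and hence equals $[0,1]^2$.
\end{definition}

\noindent\textbf{MC~ribbon.} For $\Phi(t)=t^2$ on $\mathbb R$ we have $H_\Phi=\Var$ and $\fR_\Phi=\fS$. If $A$ and $B$ are independent, the centered functions of $A$ and the centered functions of $B$ form orthogonal subspaces. The projections of a centered $f$ onto them are $\E[f|A]$ and $\E[f|B]$. So $\Phi$ is admissible by Bessel's inequality.

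\medskip
\noindent\textbf{HC~ribbon.} Let $\Phi_d(t)=\sum_{u=1}^d t_u\log t_u$ on the probability simplex in $\mathbb R^d$. A function $f(A,B)$ with values in this simplex is the same thing as a channel $p_{U|AB}$, and the three $\Phi_d$-entropies in~\eqref{eq:ribbon} are $I(U;A)$, $I(U;B)$ and $I(U;AB)$. Thus $\fR=\bigcap_d\fR_{\Phi_d}$. Each $\Phi_d$ is admissible, because for independent $A$ and $B$,
\[
I(U;AB)-I(U;A)-I(U;B)=I(A;B|U)\ge0 .
\]

\section{Wirings of no-signaling boxes}\label{sec:wiring}

We use the model of~\cite[Section 3]{BG}. Alice receives $x'$ and makes $n$ moves. In each move she selects a box $i$ that she has not used and an input $x_i$, and reads the output $a_i$. Each selection, and her final answer $A'$, is made by a stochastic map of $x'$ and her record so far. Bob does likewise with $y'$, $y_i$, $b_i$ and $B'$. The probability of a pair of complete records is $\prod_i p_i(a_ib_i|x_iy_i)$ times the probabilities of all the local choices in them. The distribution of $(A',B')$ is the new box $p'(a'b'|x'y')$. A party who does not need some box can use it last and ignore the output.

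Fix $x'$ and $y'$. Each party can draw in advance, independently for every possible record, the choice to be made after that record. This gives two independent finite tables. We regard them as the outputs of one extra box, with a single input on each side, which both parties use first. Thus \emph{we may assume that all choices are deterministic, at the price of adding a box with independent outputs}.

For a deterministic wiring of $n$ boxes, let $\Pi_k$ be the box that Alice uses in her $k$-th move, let $\wA_k$ be the output that she reads, and let $T_k=(\wA_1,\dots,\wA_k)$. For Bob's $l$-th move define $\Omega_l$, $\wB_l$ and $S_l=(\wB_1,\dots,\wB_l)$ in the same way. The lists $T_0$ and $S_0$ are empty. Note that $T_{k-1}$ determines $\Pi_1,\dots,\Pi_k$ and Alice's inputs to these boxes, and that $T_n$ determines $A'$. The same holds on Bob's side.

The next lemma is all that our proof needs from the no-signaling condition.

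\begin{lemma}\label{lem:cell}
In a deterministic wiring, let $1\le k,l\le n$ and condition on a value of $(T_{k-1},S_{l-1})$ of positive probability. If $\Pi_k=\Omega_l=i$, then $(\wA_k,\wB_l)$ has distribution $p_i(\cdot\,\cdot|x_iy_i)$, where $x_i,y_i$ are the selected inputs. If $\Pi_k\ne\Omega_l$, then $\wA_k$ and $\wB_l$ are independent.
\end{lemma}

\begin{proof}
For $0\le k,l\le n$ and lists $t,s$ of lengths $k,l$, sort the boxes according to who has used them. We claim that
\begin{equation}\label{eq:product}
\Pr[T_k=t,\,S_l=s]=\prod_{i:\text{ both}}p_i(a_ib_i|x_iy_i)\prod_{i:\text{ Alice only}}p_i(a_i|x_i)\prod_{i:\text{ Bob only}}p_i(b_i|y_i).
\end{equation}
For $k=l=n$ this is the definition of a wiring. The last entry of $t$ has not yet influenced any selection, so it occurs only as the output in the factor of its own box. Summing over it turns $p_i(a_ib_i|x_iy_i)$ into $p_i(b_i|y_i)$, by no-signaling, or turns $p_i(a_i|x_i)$ into $1$. Hence~\eqref{eq:product} passes from $(k,l)$ to $(k-1,l)$, and symmetrically to $(k,l-1)$. This proves the claim.

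Now view~\eqref{eq:product} as a function of the last entries of $t$ and $s$, with the earlier entries fixed. It is proportional to the conditional distribution of $(\wA_k,\wB_l)$. If $\Pi_k=\Omega_l=i$, the only factor that varies is $p_i(a_ib_i|x_iy_i)$. Otherwise the two entries occur in different factors, so the distribution is a product.
\end{proof}

\section{Ribbons under wirings}\label{sec:proof}

By Section~\ref{sec:ribbon}, parts (i) and (ii) of Theorem~\ref{thm:main} follow from the next theorem, applied to the functions $\Phi_d$ and to $t^2$.

\begin{theorem}\label{thm:phi}
Let $p_1,\dots,p_n$ and $p'$ be as in Theorem~\ref{thm:main}. If $\Phi$ is admissible, then $\bigcap_i\fR_\Phi(p_i)\subseteq\fR_\Phi(p')$.
\end{theorem}

\begin{proof}
Fix $x',y'$, a point $(\lambda_1,\lambda_2)\in\bigcap_i\fR_\Phi(p_i)$, and a $K$-valued function $f$ of $(A',B')$. A box with independent outputs has ribbon $[0,1]^2$, so we may assume that the wiring is deterministic. If $\lambda_1+\lambda_2\le1$, the required inequality follows from~\eqref{eq:jensen}. We therefore assume that the non-negative numbers $\mu_j:=1-\lambda_j$ satisfy $\mu_1+\mu_2\le1$.

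Define the random variables
\[
h_{k,l}:=\Phi\big(\E[f|T_kS_l]\big)-\Phi\big(\E[f]\big),\qquad 0\le k,l\le n .
\]
Then $h_{0,0}=0$ and $\E[h_{n,n}]=H_\Phi(f)$. Since $A'$ is a function of $T_n$, applying~\eqref{eq:jensen} to $\E[f|T_n]$ gives $H_\Phi(\E[f|A'])\le\E[h_{n,0}]$. Likewise $H_\Phi(\E[f|B'])\le\E[h_{0,n}]$. So it suffices to show that
\begin{equation}\label{eq:goal}
\E\big[h_{n,n}-\lambda_1h_{n,0}-\lambda_2h_{0,n}\big]\ge0 .
\end{equation}

\noindent\emph{One inequality for each pair of moves.} For $1\le k,l\le n$ put
\begin{gather*}
u_{kl}:=h_{k,l-1}-h_{k-1,l-1},\qquad v_{kl}:=h_{k-1,l}-h_{k-1,l-1},\\
\Delta_{kl}:=h_{k,l}-h_{k,l-1}-h_{k-1,l}+h_{k-1,l-1}.
\end{gather*}
Condition on a value of $(T_{k-1},S_{l-1})$. Then $g:=\E[f|T_kS_l]$ is a function of $(\wA_k,\wB_l)$. By the tower property, the means of $u_{kl}$, $v_{kl}$ and $\Delta_{kl}+u_{kl}+v_{kl}=h_{k,l}-h_{k-1,l-1}$ are, respectively,
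\[
H_\Phi(\E[g|\wA_k]),\qquad H_\Phi(\E[g|\wB_l]),\qquad H_\Phi(g),
\]
all computed under this conditioning. By Lemma~\ref{lem:cell}, we can apply~\eqref{eq:ribbon} to $g$ at the point $(\lambda_1,\lambda_2)$ if $\Pi_k=\Omega_l$, and at the point $(1,1)$ otherwise. This gives
\begin{align}
\E\big[\Delta_{kl}+\mu_1u_{kl}+\mu_2v_{kl}\,\big|\,T_{k-1}S_{l-1}\big]&\ge0\qquad\text{if }\Pi_k=\Omega_l,\label{eq:same}\\
\E\big[\Delta_{kl}\,\big|\,T_{k-1}S_{l-1}\big]&\ge0\qquad\text{if }\Pi_k\ne\Omega_l.\label{eq:different}
\end{align}

\noindent\emph{Adding them up.} Let $\alpha_{kl}$ be the indicator of $\Pi_k\notin\{\Omega_1,\dots,\Omega_l\}$, and let $\beta_{kl}$ be the indicator of $\Omega_l\notin\{\Pi_1,\dots,\Pi_k\}$. Consider any outcome of the wiring. For each $k$ there is exactly one $m$ with $\Omega_m=\Pi_k$, and $\alpha_{kl}=1$ precisely when $l<m$. Therefore the following sum telescopes:
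\[
\sum_l\alpha_{kl}\Delta_{kl}=\sum_{l<m}\Delta_{kl}=u_{km}-(h_{k,0}-h_{k-1,0}).
\]
Summing over $k$, and then exchanging the roles of the parties, we get
\[
h_{n,0}=\sum_{\Pi_k=\Omega_l}u_{kl}-\sum_{k,l}\alpha_{kl}\Delta_{kl},
\qquad
h_{0,n}=\sum_{\Pi_k=\Omega_l}v_{kl}-\sum_{k,l}\beta_{kl}\Delta_{kl}.
\]
Multiply these by $\mu_1$ and $\mu_2$, and add them to $h_{n,n}-h_{n,0}-h_{0,n}=\sum_{k,l}\Delta_{kl}$. Since $\alpha_{kl}=\beta_{kl}=0$ when $\Pi_k=\Omega_l$, the result is
\begin{equation}\label{eq:identity}
h_{n,n}-\lambda_1h_{n,0}-\lambda_2h_{0,n}
=\sum_{\Pi_k=\Omega_l}\big(\Delta_{kl}+\mu_1u_{kl}+\mu_2v_{kl}\big)
+\sum_{\Pi_k\ne\Omega_l}\big(1-\mu_1\alpha_{kl}-\mu_2\beta_{kl}\big)\Delta_{kl}.
\end{equation}
The weights in the last sum are at least $1-\mu_1-\mu_2\ge0$. Both the weight of a pair $(k,l)$ and the sum to which it belongs are determined by $(T_{k-1},S_{l-1})$. So, by~\eqref{eq:same} and~\eqref{eq:different}, the contribution of every pair $(k,l)$ has non-negative expectation. This proves~\eqref{eq:goal}.
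\end{proof}

As an illustration, suppose that Alice uses two boxes in the order $1,2$ and Bob in the order $2,1$. The pairs of moves $(1,2)$ and $(2,1)$ supply the inequalities of the two boxes. The pairs $(1,1)$ and $(2,2)$ supply the inequality for independent variables, with weights $\lambda_1+\lambda_2-1$ and $1$.

\section{Maximal correlation under wirings}\label{sec:rho}

To pass from the MC~ribbon to $\rho$, it is enough to know where the diagonal leaves the ribbon. The computation is the familiar one for the norm of a sum of two projections.

\begin{lemma}\label{lem:diag}
For $\lambda\in[0,1]$, we have $(\lambda,\lambda)\in\fS(A,B)$ if and only if $\lambda\,(1+\rho(A,B))\le1$.
\end{lemma}

\begin{proof}
If $A$ or $B$ is constant, both conditions hold. Otherwise write $\rho=\rho(A,B)$ and $\|f\|^2=\E[f^2]$. For a centered $f$ put $f_1=\E[f|A]$, $f_2=\E[f|B]$ and $s=\|f_1\|^2+\|f_2\|^2$. We must show that the largest value of $s/\|f\|^2$ is $1+\rho$. By the Cauchy--Schwarz inequality,
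\[
s^2=\E[f(f_1+f_2)]^2\le\|f\|^2\big(s+2\rho\|f_1\|\|f_2\|\big)\le(1+\rho)\,s\,\|f\|^2,
\]
so $s\le(1+\rho)\|f\|^2$. Conversely, choose centered $\varphi(A)$ and $\psi(B)$ of norm one with $\E[\varphi\psi]=\rho$, and let $f=\varphi+\psi$. Then $\|f\|^2=2(1+\rho)$ and $\|f_1\|\ge\E[f_1\varphi]=\E[f\varphi]=1+\rho$. Similarly $\|f_2\|\ge1+\rho$, and hence $s\ge(1+\rho)\|f\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $r=\max_i\rho(p_i)$ and $\lambda=1/(1+r)$. By Lemma~\ref{lem:diag}, the point $(\lambda,\lambda)$ lies in every $\fS(p_i)$. By part (ii) it lies in $\fS(p')$, and Lemma~\ref{lem:diag} now gives $\rho(p')\le r$.
\end{proof}

The proof of Theorem~\ref{thm:main} is complete. In particular, for each $r\in[0,1]$, the no-signaling boxes with $\rho\le r$ form a set closed under wirings without common randomness.

\section{Example: isotropic boxes}\label{sec:iso}

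For completeness we derive the main application in~\cite{BG}, by a condensed form of the argument given there. For $0\le\eta\le1$, the isotropic box on bits is $\PR_\eta(ab|xy)=\frac14\big(1+(-1)^{a+b+xy}\eta\big)$.

\begin{corollary}[{\cite[Theorems 9 and 10]{BG}}]
Let $0\le\eta_1<\eta_2\le1$. Without common randomness, no wiring of finitely many copies of $\PR_{\eta_1}$ produces $\PR_{\eta_2}$. If $\eta_1\ge1/\sqrt2$, the same holds with common randomness.
\end{corollary}

\begin{proof}
Every function of a bit is affine, so $\rho(\PR_\eta)=\eta$. The first claim follows from Theorem~\ref{thm:main}(iii).

For a no-signaling box $q$ on bits, let $C(q)=\sum_{x,y}(-1)^{xy}\,\E[(-1)^{A+B}|xy]$. Define $\sigma,\tau\in\mathbb R^2$ by $\sigma_x=\E[(-1)^A|x]$ and $\tau_y=\E[(-1)^B|y]$. The definition of $\rho$ and the Cauchy--Schwarz inequality give
\begin{align*}
C(q)&\le\sum_{x,y}(-1)^{xy}\sigma_x\tau_y+\rho(q)\sum_{x,y}\sqrt{(1-\sigma_x^2)(1-\tau_y^2)}\\
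&\le\sqrt2\,|\sigma||\tau|+2\rho(q)\sqrt{(2-|\sigma|^2)(2-|\tau|^2)}\ \le\ 4\max\{1/\sqrt2,\ \rho(q)\}.
\end{align*}
For each value of the common randomness, the wiring produces a box $q$ with $\rho(q)\le\eta_1$. This box is no-signaling by~\eqref{eq:product} with $k=0$ or $l=0$. So $C(q)\le4\eta_1$ when $\eta_1\ge1/\sqrt2$. Since $C$ is linear, the mixture of these boxes obeys the same bound, whereas $C(\PR_{\eta_2})=4\eta_2$.
\end{proof}

\section{Conclusion}

Once the two parties are given separate clocks, the theorem of Beigi and Gohari reduces to the ribbon inequalities for a single box and for an independent pair. Adaptive orders require no extra argument, because identity~\eqref{eq:identity} holds outcome by outcome and each weight is known before the corresponding moves are made. The proof is bipartite and does not address wirings among three or more parties. It also does not enlarge the range of isotropic boxes covered in~\cite{BG} when common randomness is allowed.

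\end{document}
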